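# Optimal One-Sided Event Detection for the Regularization Path of Quadratic Loss Support Vector Machines

Claude

*Autonomous unpublished manuscript*

***Abstract*—Each breakpoint in the regularization path of a quadratic loss support vector machine is the first root of a rational equation with weights of both signs. Karasuyama and Takeuchi solve this equation by an iteration that never passes the root and converges quadratically when the root is simple. We construct an iteration that uses the same function and derivative values, also never passes the root, and has convergence order $1+2/m$ at a root of unknown multiplicity $m$. Convergence is thus cubic at simple roots and quadratic at double roots. On a parameter range of logarithmic length $L$, the iteration reaches relative residual $\varepsilon$ or excludes a root within $(L+3)(\ln(4/\varepsilon)+12)/9$ steps, whatever the coefficients. The earlier iteration can need about $L/(4\sqrt{\varepsilon})$ steps or more. We also prove matching lower bounds. Among iterations that never pass the root, our order is optimal for every $m$, and our worst-case step count is asymptotically optimal, including its leading constant. The results extend to any fixed number of derivatives.**

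***Index Terms*—support vector machines, regularization path, secular equation, rational approximation, lower bounds**

## I. Introduction

Given training data $\{(\boldsymbol x_i,y_i)\}_{i=1}^n$ with $y_i\in\{1,-1\}$, a support vector machine (SVM) chooses the weight vector $\boldsymbol w$ of a discriminant function $f$ by minimizing

$$\frac12\sum_{i=1}^n \mathrm{loss}(y_i,f(\boldsymbol x_i))+\frac{\lambda}{2}\|\boldsymbol w\|_2^2 .$$

A path algorithm supports the choice of $\lambda$ by tracing the solution as $\lambda$ varies. For the hinge loss the path is piecewise linear [5]. For the squared hinge and modified Huber losses, Karasuyama and Takeuchi [6] showed that it is piecewise rational. Finding the next breakpoint, or *event*, then requires the first root of a rational function that need not be monotone or convex.

In [6], this root is computed by adapting the rational approximation of [3]. The iterates approach it from one side, so no event is skipped. Theorems 2 and 3 of [6] show that they converge, and that they do so quadratically if the root is simple. These theorems give no iteration bound that is uniform over the equations, and no convergence order at a multiple root.

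Faster root finders exist in neighboring settings. For secular equations from eigenvalue problems, [7] refined the method of [3], and [9] analyzed third-order methods. For equations with a unique root, [8] obtained monotone convergence from surrogate functions built at the current point. Iterations that reuse earlier evaluations, and their product-type error recurrences, are classical [14] (see also [4]). With all past values and first derivatives, the best local order at a simple root of a general function is 3 [2]. These local results do not prevent an iteration from skipping the first root. Recently, [15] gave a safeguarded method of order $1+\sqrt3$ and proved minimax rates, for monotone concave functions and with queries that may cross the root.

Our main tool comes from approximation theory. Beckermann, Bisch and Luce [1, Theorem 2.1] bound the relative error of rational interpolation of Markov functions by a Blaschke product, and identify a function of inverse square root type as essentially the worst case. Section III-A is a variant of their estimate, and our lower bounds perturb the same extremal function. Their interpolation points [1, Corollary 2.4] already approximate such functions with a number of evaluations of the same order of growth as our global bound. Such a fixed grid, however, is not one-sided and needs the accuracy in advance, and its error bound decreases only geometrically.

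In this study we determine how fast one-sided event detection can be. With $p$ values per function and step ($p=2$ in [6]), a single iteration attains both the optimal order $1+p/m$ for every multiplicity $m$ and the asymptotically optimal worst-case number of steps.

Section II states the problem, and Section III develops the iteration. Section IV compares it with all other methods that use the same information, and Section V concludes. The formal theorems and their proofs are in the Appendix.

## II. The Event Equations of the Quadratic Loss SVM

The losses in [6] have two parameters $\rho$ and $h$, and the dual variables satisfy $0\le\alpha_i\le h$. Let $\mathcal R$, $\mathcal C$ and $\mathcal L$ be the index sets on which $\alpha_i=0$, $0<\alpha_i<h$ and $\alpha_i=h$. By [6, Section III-A], while these sets stay fixed,

$$\alpha_i=\rho-\sum_{j=1}^{|\mathcal C|}\frac{\zeta_{ij}}{\sigma_j+\lambda}\quad(i\in\mathcal C),\qquad \lambda y_if(\boldsymbol x_i)=d_i-\sum_{j=1}^{|\mathcal C|}\frac{\omega_{ij}}{\sigma_j+\lambda},$$

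with constants $\sigma_j\ge0$ and $d_i,\zeta_{ij},\omega_{ij}\in\mathbb R$. As $\lambda$ decreases, the sets remain valid until one of the following quantities reaches zero:

- $\alpha_i$ or $h-\alpha_i$, for $i\in\mathcal C$;
- $\lambda(y_if(\boldsymbol x_i)-\rho)$, for $i\in\mathcal R$;
- $\lambda(\rho-h-y_if(\boldsymbol x_i))$, for $i\in\mathcal L$.

Let $\mathcal S$ be the set of finite sums of terms $c/(\sigma+\lambda)$ with $c>0$ and $\sigma\ge0$. Every event equation has the form

$$F(\lambda)\equiv a+b\lambda+\psi(\lambda)-\varphi(\lambda)=0,\qquad \psi,\varphi\in\mathcal S. \tag{1}$$

We start from $\lambda_0>0$ with $F(\lambda_0)>0$. The *first root* $\lambda^*$ is the largest root in $(0,\lambda_0)$, and we put $\lambda^*=0$ if there is none. The variable $t$ of [6] is $-\lambda$.

With $x_\pm=\max(\pm x,0)$, define

$$\Psi=a_++b_+\lambda+\psi,\qquad \Phi=a_-+b_-\lambda+\varphi,\qquad r=\frac{\Psi-\Phi}{\Psi+\Phi}.$$

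Then $F=\Psi-\Phi$. We leave aside the trivial case $\Phi\equiv0$. The *relative residual* $r$ is a backward error: $|r(\lambda)|$ is the smallest relative change in $a$, $b$ and the weights $c$ that makes $\lambda$ an exact root.

Throughout, $\varepsilon\in(0,1)$ is a tolerance, $\lambda_{\min}\in(0,\lambda_0)$ is the end of the range of interest, and $L=\ln(\lambda_0/\lambda_{\min})$. We measure separation by

$$D(x,y)=\frac{\sqrt x-\sqrt y}{\sqrt x+\sqrt y}=\tanh\Big(\frac14\ln\frac xy\Big).$$

## III. Rational Approximation with Memory

Fix an integer $p\ge1$. An *evaluation* at $\lambda$ returns the derivatives of orders $0,\dots,p-1$ of $\psi$ and $\varphi$ at $\lambda$. Constants in $O(\cdot)$ may depend on $p$.

### A. Upper and Lower Bounds

Suppose that evaluations have been made at $\lambda_0>\dots>\lambda_k>0$. Put $z=\sqrt\lambda$ and $H(z)=\prod_{j=0}^k(\sqrt{\lambda_j}+z)^p$, and define

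$$W(\lambda)=H(z)H(-z)=\prod_{j=0}^k(\lambda_j-\lambda)^p,\qquad T(\lambda)=\frac{H(z)^2+H(-z)^2}{2}.$$

Both are polynomials in $\lambda$ of degree $p(k+1)$. We also use the Blaschke product

$$B_k(\lambda)=\frac{H(-z)}{H(z)}=\prod_{j=0}^kD(\lambda_j,\lambda)^p. \tag{2}$$

On $(0,\lambda_k]$ we have $0\le B_k<1$, $W\ge0$ and $T\pm W=\frac12(H(z)\pm H(-z))^2>0$. Hence

$$\Theta\equiv\frac{T+W}{T-W}=\Big(\frac{1+B_k}{1-B_k}\Big)^2\ge1. \tag{3}$$

For $S\in\mathcal S$, let $P[S]$ be the polynomial of degree less than $p(k+1)$ whose derivatives of orders $0,\dots,p-1$ agree with those of $TS$ at $\lambda_0,\dots,\lambda_k$. We claim that

$$(T-W)S\le P[S]\le(T+W)S\quad\text{on }(0,\lambda_k]. \tag{4}$$

By linearity it suffices to take $S=1/(\sigma+\lambda)$. In that case

$$P[S]=\frac{T(\lambda)-\kappa W(\lambda)}{\sigma+\lambda},\qquad \kappa=\frac{T(-\sigma)}{W(-\sigma)}=\frac{\operatorname{Re}\{H(\mathrm i\sqrt\sigma)^2\}}{|H(\mathrm i\sqrt\sigma)|^2}.$$

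Indeed, this quotient is a polynomial of the required degree, and its difference from $TS$ vanishes to order at least $p$ at every $\lambda_j$. Since $|\kappa|\le1$, (4) follows.

The evaluations therefore determine two rational functions

$$\Psi_k=a_++b_+\lambda+\frac{P[\psi]}{T+W},\qquad \Phi_k=a_-+b_-\lambda+\frac{P[\varphi]}{T-W},$$

which satisfy

$$\Psi/\Theta\le\Psi_k\le\Psi,\qquad \Phi\le\Phi_k\le\Theta\Phi\quad\text{on }(0,\lambda_k]. \tag{5}$$

### B. Event Detection

Let $F_k=\Psi_k-\Phi_k$. The proposed iteration is

$$\lambda_{k+1}=\text{the largest root of }F_k\text{ in }(0,\lambda_k), \tag{6}$$

with $\lambda_{k+1}=0$ if there is no such root. If $\lambda_{k+1}=0$ or $F(\lambda_{k+1})=0$, the iteration ends and we regard the sequence as constant afterwards.

By (5), $F_k\le F$ on $(0,\lambda_k]$, with equality at $\lambda_k$. If $F(\lambda_k)>0$, then $F\ge F_k>0$ on $(\lambda_{k+1},\lambda_k]$. By induction, $\lambda_k\ge\lambda^*$ for all $k$.

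At a root of $F_k$, (5) gives $\Psi\le\Theta^2\Phi$. By (3), at such a point

$$r\le\frac{\Theta^2-1}{\Theta^2+1}=\tanh(4\operatorname{artanh}B_k)\le4B_k,$$

where the last step uses the subadditivity of $\tanh$ on $[0,\infty)$. Whenever $\lambda_{k+1}>0$, we thus have

$$0\le r(\lambda_{k+1})\le4\prod_{j=0}^kD(\lambda_j,\lambda_{k+1})^p. \tag{7}$$

All our convergence results follow from (7).

*Remark 1:* For the index that has just changed sets, one typically has $F(\lambda_0)=0$ and $F'(\lambda_0)<0$. If $p\ge2$, then $F_0$ has the same value and slope at $\lambda_0$, so it is positive just below $\lambda_0$. One step of (6) then either settles the equation or gives a starting point with $F>0$.

### C. Convergence Properties and Cutoff

The iterates decrease to $\lambda^*$ for every equation (1). Call the first $k$ with $\lambda_k<\lambda_{\min}$ or $r(\lambda_k)\le\varepsilon$ the *step count*. Theorem 1 shows that it is at most

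$$\frac29\,(L+3)\Big(\frac1p\ln\frac4\varepsilon+6\Big). \tag{8}$$

This bound does not depend on the coefficients, the number of terms, or the separation and multiplicity of the roots.

Theorem 2 shows that, at a root of multiplicity $m$,

$$D(\lambda_k,\lambda^*)^m\le\exp\Big\{-\Big(1+\frac pm\Big)^{k-k_0}\Big\},\qquad k\ge k_0, \tag{9}$$

with an explicit $k_0$. The R-order of convergence is therefore at least $1+p/m$, although (6) does not use $m$. For $p=2$ and a simple root, the R-order is at least 3, and $\lambda_{k+1}-\lambda^*=o((\lambda_k-\lambda^*)^2)$. For $p=1$ and a simple root, order 2 is obtained without any derivatives.

Because $\lambda_k\ge\lambda^*$, the cutoff strategy of [6] still applies: an equation can be dropped once its iterate falls below the best event candidate found so far. The theorems hold for every starting point, so a fixed number of the cheaper steps of [6] can also be run first.

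### D. Computational Complexity

The root in (6) need not be computed exactly. Let $\ell$ be the number of terms in (1), and let $M=(1+L)\ln(2/\varepsilon)$. While $r(\lambda_k)>\varepsilon$, we do the following.

- Form the polynomial $(T^2-W^2)F_k$, of degree $O(k+1)$, and the Sturm sequence of its square-free part.
- If it has no root in $[\lambda_{\min},\lambda_k]$, stop and report that $F$ has no root in $[\lambda_{\min},\lambda_0]$.
- Otherwise, bisect at geometric means until its largest root $\lambda'$ there is enclosed in $[x,y]\subset[\lambda_{\min},\lambda_k]$ with $y/x\le1+\varepsilon/4$. Set $\lambda_{k+1}=y$.

The iterates remain at or above $\lambda^*$. To bound their number, we use two Lipschitz estimates in the variable $\ln\lambda$. First, $r=\tanh(\frac12\ln(\Psi/\Phi))$ is 1-Lipschitz, because $|\lambda\Psi'|\le\Psi$ and $|\lambda\Phi'|\le\Phi$. Second, as a function of $z$, $B_k$ maps the right half-plane into the unit disk. The Schwarz–Pick lemma gives $|dB_k/dz|\le1/(2z)$ for $z>0$, so $B_k$ is $\frac14$-Lipschitz. Applying (7) at $\lambda'$, we obtain

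$$r(y)\le4B_k(\lambda')+\varepsilon/4\le4B_k(y)+\varepsilon/2 .$$

In particular $y\neq\lambda_k$, and $r(y)>\varepsilon$ implies $B_k(y)>\varepsilon/8$. The counting argument in the proof of Theorem 1 now gives (8) with $8/\varepsilon$ in place of $4/\varepsilon$. There are thus $O(M)$ steps.

Each step needs $O(\ell)$ operations for the evaluation and $O(M^2)$ for interpolation and the Euclidean algorithm. It also needs $O(M)$ bisections, each costing $O(M)$ when the Sturm sequence is evaluated through its quotients. The total is

$$O(\ell M+M^3)$$

arithmetic operations, comparisons and square roots. One event involves at most $2n$ equations, so its root finding costs $O(n|\mathcal C|M+nM^3)$. The corresponding estimate in [6, Section III-E] contains an iteration count that is assumed to be small, whereas this bound is unconditional.

## IV. Comparison with Other Methods

By a *method* we mean a deterministic rule that makes its first evaluation at $\lambda_0$ and chooses each later point from the answers received so far. It may use unlimited computation. It knows $a$, $b$ and the smallest $\sigma$ in $\varphi$, which is used in [6]. It has no other access to $\psi$ and $\varphi$.

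A method is *one-sided* if $\lambda_k\ge\lambda^*$ for all $k$ on every equation (1). It is *memoryless* if it applies one fixed rule to the current point and the evaluation there, from any starting point. The iteration of [6] is one-sided and memoryless, with $p=2$.

Theorems 1 and 3 show that the best worst-case step count of a one-sided method is

$$\frac{V(L)}{p}\Big\{\ln\frac1\varepsilon+O\Big(\ln\ln\frac1\varepsilon\Big)\Big\}\qquad(\varepsilon\to0), \tag{10}$$

and that (6) attains it. The function $V$ is defined in the Appendix and satisfies $2L/\pi^2\le V(L)\le2L/\pi^2+0.35$.

Memory is essential here: a memoryless one-sided method needs at least $L/(4\operatorname{artanh}\varepsilon^{1/p})$ steps in the worst case, whatever its local order. One-sidedness, in contrast, costs little: evaluating at arbitrary positive points can save at most a factor $2+o(1)$ in (10). Table I evaluates the one-sided bounds. Finally, Theorem 4 shows that no one-sided method satisfies a uniform bound of the form (9) with a base larger than $1+p/m$.

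TABLE I
PROVED BOUNDS ON THE WORST-CASE STEP COUNT ($p=2$, $\lambda_0/\lambda_{\min}=10^{10}$)

| $\varepsilon$ | Iteration of [6] | Iteration (6) | Any one-sided method |
|---|---|---|---|
| $10^{-4}$ | $\ge575$ | $\le65$ | $\ge22$ |
| $10^{-8}$ | $\ge5.7\times10^4$ | $\le91$ | $\ge43$ |
| $10^{-12}$ | $\ge5.7\times10^6$ | $\le118$ | $\ge65$ |

The lower bounds concern the full class (1), with arbitrarily many terms. We do not claim that the hard equations arise from typical training data. Algorithms that manipulate the individual coefficients are outside the model.

## V. Conclusion

Reusing all earlier evaluations raises the order of one-sided event detection from 2 to 3 and keeps the convergence superlinear at every multiple root. It also reduces the worst-case dependence on the tolerance from at least $\varepsilon^{-1/2}$ to $\ln(1/\varepsilon)$. Both the order and the leading constant of the step count are optimal among one-sided methods.

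As in [6], the analysis assumes exact arithmetic. The floating-point behavior of the iteration and its running time on real data sets remain to be studied.

## References

[1] B. Beckermann, J. Bisch, and R. Luce, "On the rational approximation of Markov functions, with applications to the computation of Markov functions of Toeplitz matrices," arXiv:2106.05098.

[2] R. Brent, S. Winograd, and P. Wolfe, "Optimal iterative processes for root-finding," *Numerische Mathematik*, vol. 20, pp. 327–341, 1973.

[3] J. R. Bunch, C. P. Nielsen, and D. C. Sorensen, "Rank-one modification of the symmetric eigenproblem," *Numerische Mathematik*, vol. 31, pp. 31–48, 1978.

[4] S. Cassel, "Self-accelerating root search and optimisation methods based on rational interpolation," arXiv:2008.04338.

[5] T. Hastie, S. Rosset, R. Tibshirani, and J. Zhu, "The entire regularization path for the support vector machine," *Journal of Machine Learning Research*, vol. 5, pp. 1391–1415, 2004.

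[6] M. Karasuyama and I. Takeuchi, "Nonlinear regularization path for quadratic loss support vector machines," *IEEE Transactions on Neural Networks*, vol. 22, 2011.

[7] R.-C. Li, "Solving secular equations stably and efficiently," University of California, Berkeley, Tech. Rep. UCB/CSD-94-851, 1994.

[8] X.-J. Li, H. Zhou, K. Lange, and G.-L. Tian, "The upper-crossing/solution (US) algorithm for root-finding with strongly stable convergence," arXiv:2212.00797.

[9] A. Melman, "Analysis of third-order methods for secular equations," *Mathematics of Computation*, vol. 67, pp. 271–286, 1998.

[10] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*. Springer, 1997.

[11] R. L. Schilling, R. Song, and Z. Vondraček, *Bernstein Functions: Theory and Applications*, 2nd ed. De Gruyter, 2012.

[12] K. Sikorski, *Optimal Solution of Nonlinear Equations*. Oxford University Press, 2001.

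[13] V. Tchakaloff, "Formules de cubatures mécaniques à coefficients non négatifs," *Bulletin des Sciences Mathématiques*, vol. 81, pp. 123–134, 1957.

[14] J. F. Traub, *Iterative Methods for the Solution of Equations*. Prentice-Hall, 1964.

[15] J. Wang, H. Chen, and Y. Xia, "Minimax-optimal root finding for monotone concave functions," arXiv:2612.46638.

## Appendix

The upper and lower bounds are expressed through one reference sequence. Let

$$g(u)=\ln\coth(u/4),\qquad u>0,$$

so that $-\ln|D(x,y)|=g(|\ln(x/y)|)$. The function $g$ decreases strictly from $\infty$ to $0$. For $A>0$, put $s_0=0$, and let $s_{k+1}>s_k$ be the unique solution of

$$\sum_{j=0}^kg(s_{k+1}-s_j)=A. \tag{11}$$

Let $N(A,L)$ be the number of indices $k\ge0$ with $s_k\le L$. Finally, let $V(L)=\int_0^Lv(u)\,du$, where $v$ is the solution, constructed in Lemma 5, of

$$\int_0^ug(y)\,v(u-y)\,dy=1,\qquad u>0. \tag{12}$$

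**Theorem 1** *For every equation (1), the iterates (6) decrease to $\lambda^*$. The number of indices $k$ with $\lambda_k\ge\lambda_{\min}$ and $r(\lambda_k)>\varepsilon$ is at most $N(p^{-1}\ln(4/\varepsilon),L)$. This bound is at most (8) and has the expansion (10), uniformly for $L$ bounded away from $0$.*

**Theorem 2** *Let $\lambda^*>0$ have multiplicity $m$. There is $\gamma\in(0,1]$ with*

$$r(\lambda)\ge\gamma D(\lambda,\lambda^*)^m\quad\text{on }[\lambda^*,\lambda_0]. \tag{13}$$

*For any such $\gamma$, the errors $e_k=D(\lambda_k,\lambda^*)$ of the iterates (6) satisfy*

$$\gamma\,e_{k+1}^m\le4\prod_{j=0}^ke_j^p, \tag{14}$$

*and (9) holds with*

$$k_0=N\Big(\frac1p\ln\frac{44}{\gamma^2},\ \ln\frac{\lambda_0}{\lambda^*}\Big)+\Big\lceil\frac mp\Big\rceil .$$

*If $m=1$, then also $\lambda_{k+1}-\lambda^*=o((\lambda_k-\lambda^*)^p)$.*

**Theorem 3** *Fix $\varepsilon\in(0,1)$ and $L>0$, and put $A=p^{-1}\ln(1/\varepsilon)$.*

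*(i) Every one-sided method has step count at least $N(A,L)\ge AV(L)$ on some equation (1).*

*(ii) Every memoryless one-sided method has step count at least $L/(4\operatorname{artanh}\varepsilon^{1/p})$ on some equation (1).*

*(iii) Suppose that a method, not necessarily one-sided, always either returns a point of $[\lambda_{\min},\lambda_0]$ with $|r|\le\varepsilon$ or correctly reports that this interval contains no root. Then it makes more than $AV(L)/2$ evaluations on some equation (1).*

**Theorem 4** *Fix an integer $m\ge1$ and $0<\lambda^*<\lambda_0$. There is a constant $C$ with the following property. For every one-sided method and every $K$, some equation (1) has first root $\lambda^*$ of multiplicity $m$, satisfies (13) with $\gamma=1/6$, and forces*

$$D(\lambda_k,\lambda^*)\ge\exp\{-C(1+p/m)^k\},\qquad 0\le k\le K.$$

### A. Proof of Theorem 1

We first estimate the reference sequence.

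**Lemma 5** *Equation (12) has a positive, nonincreasing, locally integrable solution $v$, and $2L/\pi^2\le V(L)\le2L/\pi^2+0.35$. Moreover,*

$$AV(L)\le N(A,L)\le\tfrac29(L+3)(A+6),$$

*and $N(A,L)=V(L)(A+O(\ln A))$ as $A\to\infty$, uniformly for $L$ bounded away from $0$.*

*Proof:* Since $g(u)=\sum_{j\text{ odd}}(2/j)e^{-ju/2}$, its Laplace transform is

$$\hat g(\xi)=\sum_{j\text{ odd}}\frac{2/j}{\xi+j/2},\qquad \hat g(0)=\frac{\pi^2}{2}.$$

A Stieltjes function is one of the form $c_0+c_1/\xi+\int_{(0,\infty)}(\xi+t)^{-1}d\nu(t)$, with $c_0,c_1\ge0$ and a nonnegative measure $\nu$ for which the integral converges. If $G\not\equiv0$ is a Stieltjes function, so is $1/(\xi G(\xi))$ [11, Theorems 6.2 and 7.3].

We apply this to $G=\hat g$. In the representation of $1/(\xi\hat g(\xi))$, we have $c_0=0$ because $\xi\hat g(\xi)\to\infty$ as $\xi\to\infty$, and $c_1=1/\hat g(0)$. Hence $1/(\xi\hat g(\xi))$ is the Laplace transform of

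$$v(u)=\frac2{\pi^2}+\int e^{-tu}\,d\nu(t).$$

Both sides of (12) are then continuous on $(0,\infty)$ and have transform $1/\xi$, so they agree. The bounds on $V$ follow from

$$\int_0^\infty\Big(v-\frac2{\pi^2}\Big)du=-\frac{\hat g'(0)}{\hat g(0)^2}=\frac{32}{\pi^4}\sum_{j\text{ odd}}\frac1{j^3}<0.35.$$

For the upper bounds on $N$, suppose that $s_0,\dots,s_{K-1}\le L$. Take $x,\eta>0$ and put $L'=L+x+\eta$. For every $u$,

$$\sum_{j<K:\ s_j\le u-\eta}g(u-s_j)\le A+g(\eta). \tag{15}$$

Indeed, if $i$ is the largest index in the sum, its term is at most $g(\eta)$, and the other terms total at most $\sum_{j<i}g(s_i-s_j)\le A$.

Multiply (15) by $v(L'-u)$ and integrate over $(0,L')$. By (12), index $j$ contributes

$$1-\int_0^\eta g(y)\,v(L'-s_j-y)\,dy\ge1-v(x)\int_0^\eta g(y)\,dy.$$

We have $v(x)\le V(x)/x$ and $g(y)\le\ln(1+4/y)$. Writing $\Lambda=\ln(1+4/\eta)$, we get $\int_0^\eta g\le\eta(1+\Lambda)$, and so

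$$K\Big\{1-\frac{V(x)}{x}\,\eta(1+\Lambda)\Big\}\le(A+\Lambda)V(L'). \tag{16}$$

For $x=1$ and $\eta=0.01$, we have $\Lambda<6$, the factor in braces exceeds $0.96$, and $V(L')\le0.203L+0.56$. This gives $N(A,L)\le\frac29(L+3)(A+6)$.

For $x=1/A$ and $\eta=1/A^2$, we have $\Lambda=O(\ln A)$, and the factor in braces is $1-O(A^{-1}\ln A)$. Concavity gives $V(L')\le V(L)L'/L$. Hence $N(A,L)\le V(L)(A+O(\ln A))$, with the stated uniformity.

For the lower bound, note that $s_k\to\infty$ by what we have just proved. Equation (11) then gives $\sum_{s_j<u}g(u-s_j)\ge A$ for all $u>0$. Multiply by $v(L-u)$ and integrate over $(0,L)$. By (12), each $s_j<L$ contributes exactly 1, so $N(A,L)\ge AV(L)$. ■

*Proof of Theorem 1:* By Section III-B, the iterates decrease to a limit $\lambda_\infty\ge\lambda^*$. If $\lambda_\infty=0$ or the iteration ends at a root, then $\lambda_\infty=\lambda^*$. Otherwise (7) gives $r(\lambda_{k+1})\le4D(\lambda_k,\lambda_{k+1})^p\to0$. Thus $F(\lambda_\infty)=0$, and again $\lambda_\infty=\lambda^*$.

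Put $A=p^{-1}\ln(4/\varepsilon)$. Let $w_0<w_1<\cdots$ list the values $\ln(\lambda_0/\lambda_k)$ for the positive iterates with $r(\lambda_k)>\varepsilon$. Every factor in (7) is at most 1, so we may discard those belonging to other iterates. This gives

$$\sum_{j=0}^ig(w_{i+1}-w_j)<A. \tag{17}$$

We show that $w_i\ge s_i$ for all $i$. This is clear for $i=0$. Suppose that it holds up to $i$ and that $w_{i+1}<s_{i+1}$. Then $0<w_{i+1}-w_j<s_{i+1}-s_j$ for all $j\le i$, so (11) contradicts (17).

At most $N(A,L)$ of the $w_i$ therefore lie in $[0,L]$. Lemma 5 gives (8) and (10). ■

### B. Proof of Theorem 2

*Proof:* The quotient $r(\lambda)/D(\lambda,\lambda^*)^m$ extends to a positive continuous function on $[\lambda^*,\lambda_0]$, so $\gamma$ exists. Since $0\le D(\lambda_j,\lambda_{k+1})\le e_j$ for $j\le k$, (7) and (13) give (14).

Inequality (9) is trivial once $e_k=0$, so we consider only indices with $e_k>0$. Define

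$$Z_k=p\sum_{j<k}\ln\frac1{e_j}-\ln\frac4\gamma .$$

For $k\ge1$, (14) gives

$$m\ln\frac1{e_k}\ge Z_k,\qquad Z_{k+1}=Z_k+p\ln\frac1{e_k}\ge\Big(1+\frac pm\Big)Z_k. \tag{18}$$

Apply Theorem 1 with $\varepsilon=\gamma^2/11$ and $\lambda_{\min}=\lambda^*$. At least $\lceil m/p\rceil$ of the indices $j<k_0$ have $r(\lambda_j)\le\gamma^2/11$, and for these (13) gives $e_j^m\le\gamma/11$. All other terms of the sum in $Z_{k_0}$ are positive. Hence

$$Z_{k_0}\ge\ln\frac{11}\gamma-\ln\frac4\gamma>1,$$

and (18) yields (9).

If $m=1$, (14) gives $e_{k+1}\le(4/\gamma)e_{k-1}^pe_k^p=o(e_k^p)$. The last assertion follows because $4\lambda^*e_k\le\lambda_k-\lambda^*\le4\lambda_0e_k$. ■

### C. Proof of Theorem 3

We use the usual argument with indistinguishable inputs [12]. It is convenient to build these inputs as integrals. The next lemma, a convexity argument in the manner of [13], turns them into finite sums.

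Call $S(\lambda)=R(\sqrt\lambda)/\sqrt\lambda$ *admissible* if $R$ is a real rational function that is bounded and has positive real part on $\operatorname{Re}z\ge0$.

**Lemma 6** *Let $S$ be admissible, $X\subset(0,\infty)$ finite and nonempty, $d\ge0$ an integer, and $\Sigma$ a dense subset of $[0,\infty)$. There is a sequence in $\mathcal S$ that converges to $S$ locally uniformly on $(0,\infty)$, with all derivatives. Its members use only $\sigma\in\Sigma$, include $\sigma=0$ if $0\in\Sigma$, and agree with $S$ on $X$ in all derivatives of orders $0,\dots,d$.*

*Proof:* The Poisson formula for the right half-plane gives

$$S(\lambda)=\int_0^\infty\frac{w(\sigma)}{\sigma+\lambda}\,d\sigma,\qquad w(\sigma)=\frac{\operatorname{Re}R(\mathrm i\sqrt\sigma)}{\pi\sqrt\sigma}>0.$$

Let $J$ map a function to the vector of its derivatives of orders $0,\dots,d$ on $X$. Let $\mathcal K$ be the convex cone generated by the vectors $\boldsymbol m(\sigma)=J[1/(\sigma+\cdot)]$, $\sigma\in\Sigma$.

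The vector $JS$ is interior to $\mathcal K$. Otherwise there is $\boldsymbol c\ne\boldsymbol0$ with $\boldsymbol c^\top JS\le0$ and $\boldsymbol c^\top\boldsymbol m(\sigma)\ge0$ on $\Sigma$, hence on $[0,\infty)$. Since $w>0$, this forces $\boldsymbol c^\top\boldsymbol m\equiv0$. That is impossible, because the functions $(\sigma+x)^{-i-1}$, for $x\in X$ and $0\le i\le d$, are linearly independent.

Truncated Riemann sums with nodes in $\Sigma$ give $S_j\in\mathcal S$ converging to $S$ locally uniformly with all derivatives. If $0\in\Sigma$, we add $1/(j\lambda)$ to $S_j$.

Fix $\tau\in(0,1)$ and $x\in X$. The vectors $JS-(1-\tau)JS_j$ tend to the interior point $\tau JS$. For large $j$, such a vector therefore equals $JU$ for some $U\in\mathcal S$ with nodes in $\Sigma$ and $U(x)\le2\tau S(x)$. Then $(1-\tau)S_j+U$ has the required data on $X$. Also,

$$|U^{(i)}(\lambda)|\le i!\,\lambda^{-i}U(\lambda)\le i!\,\lambda^{-i}\max(1,x/\lambda)\,U(x).$$

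Letting $\tau\to0$, with $j\to\infty$ fast enough, gives the sequence. ■

Below we take $a=b=0$. We apply Lemma 6 with irrational nodes for $\psi$ and rational nodes for $\varphi$. The resulting sums have no common pole, and the smallest $\sigma$ in $\varphi$ is always 0. Any finite list of answers from an admissible pair with $F(\lambda_0)>0$ thus also comes from an equation (1), so we may run a method on such a pair. For arbitrary evaluation points we define $B_k$ by (2). As a function of $z$, it satisfies $|B_k|\le1$ on $\operatorname{Re}z\ge0$.

*Proof of Theorem 3:* Choose $\beta\in(0,\varepsilon)$ so close to $\varepsilon$ that $\theta=2\beta/(1+\beta^2)$ exceeds $\varepsilon$. Run the method on

$$\psi=\frac{1+\theta}{\sqrt\lambda},\qquad\varphi=\frac{1-\theta}{\sqrt\lambda}, \tag{19}$$

for which $r\equiv\theta$. All three parts use the following fact.

(∗) *If $\mu\in(0,\lambda_0)$ and $|B_k(\mu)|\ge\varepsilon$, then some equation (1) gives the same answers as (19) at $\lambda_0,\dots,\lambda_k$ and has a root at $\mu$.*

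To prove it, put $c=\beta/B_k(\mu)$, so that $|c|<1$. The functions

$$\tilde\psi=\psi\,\frac{1-cB_k}{1+cB_k},\qquad\tilde\varphi=\varphi\,\frac{1+cB_k}{1-cB_k}$$

are admissible. They give the same answers as (19), because $B_k$ vanishes to order at least $p$ at each $\lambda_j$. They are equal at $\mu$, because $(1+\theta)/(1-\theta)=(1+\beta)^2/(1-\beta)^2$. Lemma 6 with $X=\{\lambda_0,\dots,\lambda_k,\mu\}$ now proves (∗).

(i) Put $u_k=\ln(\lambda_0/\lambda_k)$. We show by induction that $u_k\le s_k$, starting from $u_0=s_0=0$. Suppose that this holds up to $k$, and let $\mu=\lambda_0e^{-s_{k+1}}$. By (11),

$$-\ln B_k(\mu)=p\sum_{j=0}^kg(s_{k+1}-u_j)\le pA=\ln\frac1\varepsilon .$$

The method chooses the same $\lambda_{k+1}$ on the equation supplied by (∗). One-sidedness gives $\lambda_{k+1}\ge\mu$, that is, $u_{k+1}\le s_{k+1}$.

The first $N(A,L)$ iterates are thus at least $\lambda_{\min}$ and have residual $\theta>\varepsilon$. By Lemma 6, some equation (1) produces the same iterates and residuals. Lemma 5 gives $N(A,L)\ge AV(L)$.

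(ii) For a memoryless method, every step is the first step from a new starting point. The argument of (i) therefore gives $u_{k+1}-u_k\le s_1=4\operatorname{artanh}\varepsilon^{1/p}$. Hence $\lambda_k\ge\lambda_{\min}$ for all $k\le L/s_1$, and we conclude by Lemma 6 as before.

(iii) The map $u\mapsto\tanh(u/4)$ sends the strip $|\operatorname{Im}u|<\pi$ conformally onto the unit disk. For real $u$ and $u'$, the Green function of this strip is therefore $g(|u-u'|)$. By Frostman's theorem for Green potentials [10, Section II.5], some probability measure $\chi$ on $[0,L]$ minimizes

$$I(\chi)=\iint g(|u-u'|)\,d\chi(u)\,d\chi(u'),$$

and it satisfies $\int g(|u-u'|)\,d\chi(u)\le I(\chi)$ for every real $u'$. By (12), the probability measure $v(u)\,du/V(L)$ on $[0,L]$ has energy $2/V(L)$. Thus $I(\chi)\le2/V(L)$.

Suppose that the method never makes more than $AV(L)/2$ evaluations on an equation (1). By Lemma 6, the same holds on (19). Let $\lambda_0,\dots,\lambda_k$ be all the points it evaluates there. Then

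$$\int-\ln|B_k(\lambda_0e^{-u})|\,d\chi(u)\le\frac{2p(k+1)}{V(L)}\le\ln\frac1\varepsilon .$$

Some $\mu\in[\lambda_{\min},\lambda_0]$ therefore has $|B_k(\mu)|\ge\varepsilon$, and $\mu\ne\lambda_0$ because $B_k(\lambda_0)=0$.

By (∗), the answers are consistent with an equation that has a root at $\mu$. By Lemma 6 applied to (19), they are also consistent with an equation that has $r>\varepsilon$ throughout $[\lambda_{\min},\lambda_0]$. No output is correct for both. ■

### D. Proof of Theorem 4

*Proof:* Write $E(\lambda)=D(\lambda,\lambda^*)$ and $q=1+p/m$. Run the method on the admissible pair

$$\psi=\frac{1+E^m/2}{\sqrt\lambda},\qquad\varphi=\frac1{\sqrt\lambda}. \tag{20}$$

On $[\lambda^*,\lambda_0]$, its residual is $E^m/(4+E^m)\ge E^m/5$.

Choose $C\ge m$ with $2e^{-C}\le E(\lambda_0)$, and put $\delta_k=2\exp(-Cq^k)$. Then $\delta_{k+1}/\delta_k=\exp(-Cq^kp/m)<1/2$. We show by induction that $E(\lambda_k)\ge\delta_k$. This holds for $k=0$ by the choice of $C$.

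Suppose that it holds up to $k$, and define $\mu\in(\lambda^*,\lambda_0)$ by $E(\mu)=\delta_{k+1}$. For $j\le k$, the subtraction formula for $\tanh$ gives

$$D(\lambda_j,\mu)=\frac{E(\lambda_j)-E(\mu)}{1-E(\lambda_j)E(\mu)}\ge\delta_j-\delta_{k+1}\ge\frac{\delta_j}2 .$$

Since $p\sum_{j=0}^kq^j=m(q^{k+1}-1)$ and $e^C>2$,

$$B_k(\mu)\ge\exp\{-Cm(q^{k+1}-1)\}=\Big(\frac{e^C\delta_{k+1}}2\Big)^m\ge E(\mu)^m .$$

Replace $\varphi$ by the admissible function $(1+B_k/2)/\sqrt\lambda$. This leaves the answers at $\lambda_0,\dots,\lambda_k$ unchanged and makes $F(\mu)\le0$. By Lemma 6, some equation (1) has the same two properties, and its first root is at least $\mu$. One-sidedness gives $\lambda_{k+1}\ge\mu$, which completes the induction.

Finally, apply Lemma 6 to (20) with $X=\{\lambda_0,\dots,\lambda_K,\lambda^*\}$ and $d=\max(p,m)$. Every resulting equation $\tilde F=0$ produces the same iterates $\lambda_0,\dots,\lambda_K$ and has a root of multiplicity exactly $m$ at $\lambda^*$.

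Let $F$ be the function defined by (20). The derivatives of $\tilde F-F$ of orders up to $m$ vanish at $\lambda^*$. Along the sequence, its $m$-th derivative tends to 0 uniformly on $[\lambda^*,\lambda_0]$. By Taylor's theorem, $(\tilde F-F)/E^m\to0$ uniformly there. The denominators of the residuals also converge uniformly to a positive function. A sufficiently late member of the sequence therefore satisfies (13) with $\gamma=1/6$, and in particular has $\lambda^*$ as its first root. ■
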